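\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\X}{\mathcal{X}}
\newcommand{\XR}{\hat{\mathcal{X}}}
\newcommand{\XS}{\mathcal{X}^*}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\ramps}{\mathcal{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\len}{len}

\begin{document}
\title{\huge Necessary and Sufficient Conditions for Exact Convex Relaxation and No Spurious Local Optima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou and Low use a Lyapunov-like function and a family of paths to certify that a non-convex problem has an exact relaxation and benign local optima. Their sufficient and necessary conditions do not match, and the latter needs analytic data. We close this gap. For an arbitrary compact feasible set, the function and the paths exist if and only if the relaxation is exact and all sublevel sets are connected. For definable data, we show that their first sufficient condition is also necessary, and that its equicontinuity requirement is redundant. We then weaken their second sufficient condition so that it holds if and only if the relaxation is exact and every local optimum is global. In epigraph form this equivalence needs no regularity, and the paths can be line segments. A three-dimensional example shows that equicontinuous paths need not exist in the original variables.
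\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{ problem} with a convex cost and non-convex constraints can be easy in two ways. A convex relaxation may have only feasible optimizers, and the problem itself may have only global optima among its local ones. Optimal power flow (OPF) often behaves well in both respects. In this paper we determine exactly when the two properties can be certified together by a Lyapunov-like function.

\subsection{Related Works}
The closest work is that of Zhou and Low \cite{ZL,ZL20}. Their certificate is a continuous measure of infeasibility $V$, together with a path from each infeasible relaxed point to the feasible set along which neither $V$ nor the cost increases. They prove three theorems \cite[Theorems 1--3]{ZL}. First, if the paths are equicontinuous and lower the cost, the relaxation is exact and there is no \emph{genuine} local optimum: one can leave any spurious local optimum at constant cost. Second, if the cost also falls at a linear rate along the paths, there is no spurious local optimum at all. Third, for a semianalytic feasible set and an analytic cost, exactness and the absence of all spurious local optima imply the hypothesis of the first theorem. They point out that this is a converse of neither sufficient condition. We know of no later work that supplies these converses.

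Other works describe benign landscapes without a relaxation. Zang and Avriel \cite{ZA} characterize functions whose local minima are global by lower semicontinuity of the sublevel-set map. Connected sublevel sets and monotone paths are studied in \cite{AZ,Martin,VBB} and, for invex functions, in \cite{TSH}. Setwise local minima are studied in \cite{Josz,JL}. An example in \cite{Josz} has no spurious local minimum, yet some point has no strictly decreasing path to a global one. Convex liftings are used in \cite{ZPT} to certify global optimality in control problems.

\subsection{Contribution}
We prove three equivalences, collected in Corollary~\ref{co:main}.
\begin{itemize}
\item Without equicontinuity, the certificate exists if and only if the relaxation is exact and all sublevel sets are connected. The feasible set can be any compact set and the cost any continuous convex function. Two conditions that involve no paths are equivalent as well.
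\item For definable data, a class that contains the setting of \cite[Theorem 3]{ZL}, the equicontinuous certificate exists if and only if the relaxation is exact and there is no genuine local optimum. This is the exact converse of \cite[Theorem 1]{ZL}.
\item With the linear rate replaced by an arbitrary positive modulus, the hypothesis of \cite[Theorem 2]{ZL} becomes equivalent to exactness and no spurious local optima. This holds for definable data, and for every problem in epigraph form.
\end{itemize}
We also show that \cite[Theorem 3]{ZL} becomes false if its regularity assumption is simply deleted, even for a quadratic cost.

Some tools are borrowed. Defining $V$ by a shortest-path problem is due to \cite{ZL}. Summing countably many cut-off functions is the device behind Conley's Lyapunov functions \cite{Conley}. Two of our examples use a sine curve, as does the example in \cite{Josz}.

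\section{Preliminaries}
We study the problem
\begin{equation}\label{eq:opt}
\text{minimize}\ f(x)\quad\text{subject to}\ x\in\X
\end{equation}
and its relaxation
\begin{equation}\label{eq:rel}
\text{minimize}\ f(x)\quad\text{subject to}\ x\in\XR .
\end{equation}
The sets $\emptyset\ne\X\subseteq\XR\subset\Real^n$ are compact, $\XR$ is convex, and $f:\XR\to\Real$ is convex and continuous. Complex variables are split into real and imaginary parts. All statements are trivial if $\X=\XR$, so we exclude that case. Passing to the affine hull, we assume that $\XR$ has interior points. Open sets and neighborhoods are taken relative to $\XR$.

The norm is Euclidean, $D$ is the diameter of $\XR$, and $a_+=\max\{a,0\}$. Let $f^*$ and $\XS$ be the optimal value and the optimal set of \eqref{eq:rel}, and fix $x^*\in\XS$. Put
\begin{gather*}
\XR_c=\{x\in\XR:f(x)\le c\},\qquad \X_c=\X\cap\XR_c,\\
d(x)=\dist(x,\X),\qquad d^*(x)=\dist(x,\XS).
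\end{gather*}

\begin{definition}
A \emph{path} is a continuous map from a compact interval to $\XR$. A \emph{curve} of \emph{duration} $T\ge0$ is a $1$-Lipschitz path on $[0,T]$. A path $h$ is \emph{descending} if $f\circ h$ is non-increasing. It is \emph{$\kappa$-steep} if $f(h(s))-f(h(t))\ge\kappa\|h(s)-h(t)\|$ for all $s<t$.
\end{definition}
Both properties survive concatenation. By convexity,
\begin{equation}\label{eq:seg}
f((1-t)x+tx^*)\le f(x)-t(f(x)-f^*),\quad t\in[0,1].
\end{equation}
In particular, segments that end in $\XS$ are descending.

\begin{definition}[\cite{ZL}]
The relaxation is \emph{exact} if $\XS\subseteq\X$. A local optimum of \eqref{eq:opt} that is not global is \emph{spurious}. It is a \emph{pseudo} local optimum if a path of constant cost in $\X$ joins it to a point that is not a local optimum, and a \emph{genuine} one otherwise. A \emph{Lyapunov-like function} is a continuous $V:\XR\to[0,\infty)$ with zero set $\X$.
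\end{definition}

The conditions of \cite{ZL} are as follows.
\begin{itemize}[leftmargin=2.7em]
\item[(C1)] There are a Lyapunov-like $V$ and paths $h_x:[0,1]\to\XR$ from each $x\in\XR\setminus\X$ to $\X$, such that $f\circ h_x$ and $V\circ h_x$ are non-increasing and $f(h_x(1))<f(x)$.
\item[(C2)] These paths are uniformly equicontinuous.
\end{itemize}
Condition (C) is (C1) with (C2); uniform boundedness is automatic. Condition (C$'$) is (C) with all paths $\kappa$-steep for a single $\kappa>0$. We compare them with a topological condition.
\begin{itemize}[leftmargin=2.7em]
\item[(S)] The relaxation is exact and $\X_c$ is connected for every $c\ge f^*$.
\end{itemize}
The next lemma applies the argument of \cite[Lemma 3]{ZL} to a sublevel set.

\begin{lemma}\label{lm:S}
If the relaxation is exact and there is no genuine local optimum, then (S) holds.
\end{lemma}
\begin{proof}
Suppose $\X_c$ is the disjoint union of nonempty compact sets $A$ and $B$. The convex set $\XS$ lies in one of them, say $A$. Each minimizer of $f$ over $B$ is a spurious local optimum, because nearby feasible points lie in $B$ or cost more than $c$. A constant-cost path in $\X$ from such a minimizer stays in $B$ and consists of such minimizers. They are therefore genuine.
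\end{proof}

The following assumption is used only where stated.
\begin{assumption}\label{as:def}
The set $\{(x,f(x)):x\in\X\}$ is definable in an o-minimal structure on the real field.
\end{assumption}
It holds for semialgebraic data. It also holds if $\X$ is semianalytic and $f$ is analytic, since compact semianalytic sets are definable in $\Real_{\rm an}$ \cite{DM}. It places no restriction on $\XR$, or on $f$ outside $\X$.

\section{Sufficient Conditions}
This section weakens both sufficient conditions of \cite{ZL}.

\subsection{Excluding Genuine Local Optima}
Consider two conditions that mention no paths.
\begin{itemize}[leftmargin=2.7em]
\item[(L)] There is a Lyapunov-like $V$ such that every neighborhood of every $x\in\XR\setminus\X$ contains a point $x'$ with $f(x')<f(x)$ and $V(x')\le V(x)$.
\item[(P)] There is a Lyapunov-like $V$ such that, for all $\mu\ge0$, every local minimizer of $f+\mu V$ over $\XR$ is a global optimum of \eqref{eq:opt}.
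\end{itemize}

\begin{lemma}\label{lm:tame}
Let Assumption~\ref{as:def} hold.
\begin{enumerate}[label=(\alph*)]
\item If $y\in\X$ is not a local optimum, some curve in $\X$ of positive duration starts at $y$ and has strictly decreasing cost.
\item If (S) holds, there is $L_0$ such that every $y\in\X$ is joined to $\XS$ by a descending curve in $\X$ of duration at most $L_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The triangulation theorem for a continuous definable function on a compact set (\cite[Theorem 4.5]{Coste}; see \cite{Shiota} for the subanalytic case) gives a finite simplicial complex $P$ and a definable homeomorphism $\Phi:|P|\to\X$ such that $F=f\circ\Phi$ is affine on each simplex. As $a,b$ range over a simplex, the coordinates of $t\mapsto\Phi((1-t)a+tb)$ form definable families of bounded continuous functions. By the monotonicity and uniform finiteness theorems \cite[Ch.~3]{vdD}, they have a uniformly bounded number of monotone pieces. Hence the images of these segments have uniformly bounded length. We parameterize them by arc length.

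(a) Some closed simplex containing $\Phi^{-1}(y)$ has a vertex where $F<f(y)$. Take the segment to that vertex.

(b) First move to a lowest vertex of a simplex containing $\Phi^{-1}(y)$. Now let $v$ be a vertex with $c=F(v)>f^*$, and let $G$ be the edge graph on the vertices where $F\le c$. Each simplex that meets $\{F\le c\}$ has vertices in $G$, and they are mutually adjacent. The components of $G$ thus partition $\{F\le c\}$ into finitely many nonempty closed sets, so $G$ is connected by (S). Follow a simple edge path in $G$ from $v$ toward a vertex of value $f^*$, and stop at the first vertex of value below $c$. This route is descending. Repeating it, we reach the value $f^*$ without visiting a vertex twice, so the number of segments is bounded.
\end{proof}

\begin{theorem}\label{thm:suff1}
Each of (C1), (L) and (P) implies (S). Under Assumption~\ref{as:def}, (S) implies that there is no genuine local optimum.
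\end{theorem}
\begin{proof}
Each condition gives exactness; for (P) take $\mu=0$. Suppose $\X_c$ splits into $A\supseteq\XS$ and $B$ as in Lemma~\ref{lm:S}. Take $0<\rho<\dist(A,B)$. The compact set
\[
\Sigma=\{x\in\XR_c:\dist(x,B)=\rho\}
\]
misses $\X$, so $V>v$ on $\Sigma$ for some $v>0$. Let $z$ minimize $f$ over
\[
Q=\{x\in\XR_c:\dist(x,B)\le\rho,\ V(x)\le v\}\supseteq B .
\]
Then $\dist(z,B)<\rho$ and $z\notin\XS$. We have $V(z)=v$, since otherwise \eqref{eq:seg} gives a cheaper point of $Q$. Thus $z\notin\X$. Now (L) gives a cheaper point of $Q$. So does (C1), because $h_z$ cannot meet $\Sigma$ and hence stays in $Q$. Both are contradictions.

Under (P), choose $\mu$ with $f^*+\mu v>c$, and let $z$ minimize $f+\mu V$ over $\{x\in\XR:\dist(x,B)\le\rho\}$. Then $f(z)+\mu V(z)\le c$, so $z\in\XR_c\setminus\Sigma$ and $\dist(z,B)<\rho$. Hence $z$ is a local minimizer outside $\XS$, a contradiction.

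Finally, let $y$ be a spurious local optimum. On the curve of Lemma~\ref{lm:tame}(b), the last point of cost $f(y)$ is not a local optimum. So $y$ is a pseudo local optimum.
\end{proof}

\subsection{Excluding Pseudo Local Optima}
We remove equicontinuity from (C$'$) and allow any rate.
\begin{itemize}[leftmargin=2.7em]
\item[(C$''$)] Condition (C1) holds, and there is a non-decreasing $\theta:[0,\infty)\to[0,\infty)$, positive on $(0,\infty)$, such that for all $x\in\XR\setminus\X$ and $s<t$,
\end{itemize}
\begin{equation}\label{eq:theta}
f(h_x(s))-f(h_x(t))\ge\theta(\|h_x(s)-h_x(t)\|).
\end{equation}

\begin{theorem}\label{thm:suff2}
Under (C$''$), the relaxation is exact and there is no spurious local optimum.
\end{theorem}
\begin{proof}
Exactness follows from (C1). Suppose $y\in\X\setminus\XS$ minimizes $f$ over $\{z\in\X:\|z-y\|\le2\rho\}$, with $\rho>0$. By \eqref{eq:seg} there are $x_m\to y$ with $\|x_m-y\|\le\rho$ and $f(x_m)<f(y)$. They are infeasible, and each $h_{x_m}$ must end farther than $2\rho$ from $y$. It therefore passes a point $z_m$ with $\|z_m-y\|=2\rho$. We have $f(z_m)\le f(y)-\theta(\rho)$ and $V(z_m)\le V(x_m)\to0$. A limit point of $(z_m)$ is feasible and contradicts the choice of $y$.
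\end{proof}

\section{Necessary Conditions}
\subsection{Results}
\begin{theorem}\label{thm:nec1}
If (S) holds, then (C1), (L) and (P) hold with one and the same $V$. The paths $h_x$ are uniformly equicontinuous as $x$ ranges over any compact subset of $\XR\setminus\X$. Under Assumption~\ref{as:def} they can be chosen to satisfy (C2).
\end{theorem}

\begin{theorem}\label{thm:nec2}
Suppose that Assumption~\ref{as:def} holds or that $f$ is affine. If the relaxation is exact and there is no spurious local optimum, then (C$''$) holds with paths satisfying (C2). For affine $f$ they can be line segments.
\end{theorem}

The \emph{epigraph form} of \eqref{eq:opt} minimizes the last coordinate over $\{(x,f(x)):x\in\X\}$. Its relaxed set is
\[
\{(x,\tau):x\in\XR,\ f(x)\le\tau\le\textstyle\max_{\XR}f\}.
\]
This set is compact and convex, with optimal set $\XS\times\{f^*\}$, and $x\mapsto(x,f(x))$ is a cost-preserving homeomorphism of the feasible sets. So exactness and local optima are unchanged, while the cost becomes linear. Lemma~\ref{lm:S} and Theorems~\ref{thm:suff1}--\ref{thm:nec2} now give our main result.

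\begin{corollary}\label{co:main}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Conditions (C1), (L), (P) and (S) are always equivalent.
\item Under Assumption~\ref{as:def}, they are also equivalent to (C), and to exactness with no genuine local optimum.
\item Exactness with no spurious local optimum is always equivalent to (C$''$) for the epigraph form. Under Assumption~\ref{as:def}, or for affine $f$, it is equivalent to (C$''$) for the problem itself.
\end{enumerate}
\end{corollary}

\begin{remark}
Two mismatches are listed in \cite[Remark 3]{ZL}: the necessary condition there excludes pseudo local optima, and it needs analyticity. Part (b) removes the first. Parts (a) and (c) need no regularity, and Theorem~\ref{thm:ex} shows that they cannot then deliver (C2) in the original variables.
\end{remark}

\subsection{Proof Setup}
A segment toward a cheaper point need not be descending, since $f$ may dip on the way. We use two corrections. The first projects onto sublevel sets. Call $\max_{s\le t}\,[f(\gamma(t))-f(\gamma(s))]$ the \emph{rise} of a curve $\gamma$.

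\begin{lemma}\label{lm:flat}
There is a function $\sigma$ with $\sigma(r)\to0$ as $r\to0$ and the following property. For every curve $\gamma$ of rise at most $r$, there is a descending curve $\gamma^\downarrow$ with the same start and duration such that $\|\gamma^\downarrow(t)-\gamma(t)\|\le\sigma(r)$ for all $t$. If $\gamma$ ends in $\XS$, so does $\gamma^\downarrow$.
\end{lemma}
\begin{proof}
For $c\ge f^*$, the metric projection $\Pi_c$ onto $\XR_c$ is $1$-Lipschitz, and $f(\Pi_cz)=\min\{f(z),c\}$ for $z\in\XR$. Put $m(t)=\min_{s\le t}f(\gamma(s))$ and $\gamma^\downarrow(t)=\Pi_{m(t)}\gamma(t)$. Then $f\circ\gamma^\downarrow=m$.

Let $s<t$. If $m(s)=m(t)$, clearly $\|\gamma^\downarrow(s)-\gamma^\downarrow(t)\|\le t-s$. Otherwise there are $s\le u\le v\le t$ with $f(\gamma(u))=m(s)$ and $f(\gamma(v))=m(t)$. Since $\Pi_{m(s)}$ fixes $\gamma(u)$ and $\Pi_{m(t)}$ fixes $\gamma(v)$, the same distance is at most $(u-s)+(v-u)+(t-v)$. So $\gamma^\downarrow$ is a curve.

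It remains to bound $\|\Pi_cz-z\|$ when $c<f(z)\le c+r$. If $f(z)-f^*\ge\sqrt r$, then \eqref{eq:seg} gives the bound $D\sqrt r$. Otherwise it is at most the maximum of $d^*$ over $\XR_{f^*+\sqrt r}$, which tends to $0$ with $r$ by compactness.
\end{proof}

The second correction is radial. Let $q$ be an interior point of $\XR$ and let $\ell_0>f(q)$. For $z\in\XR$ and $\ell\ge\ell_0$, let $R(z,\ell)$ be the point of $[q,z]\cap\XR_\ell$ nearest to $z$. Then $f(R(z,\ell))=\min\{f(z),\ell\}$, and $R(z,\ell)$ is an interior point of $\XR$ if $\ell<f(z)$.

\begin{lemma}\label{lm:rad}
There is $C_0\ge1$, depending on $q$ and $\ell_0$, with
\[
\|R(z,\ell)-R(z',\ell')\|\le C_0(\|z-z'\|+|\ell-\ell'|).
\]
\end{lemma}
\begin{proof}
Take $q=0$. The sets $\XR_\ell$ contain a fixed ball about $0$, so their gauges $g_\ell$ are uniformly Lipschitz. Hence so are the maps $z\mapsto R(z,\ell)=z/\max\{1,g_\ell(z)\}$. If $\ell<\ell'\le f(z)$, then $R(z,\ell)=\lambda R(z,\ell')$ with $\lambda\in[0,1]$ and $\ell\le\lambda\ell'+(1-\lambda)f(q)$. Thus $1-\lambda\le(\ell'-\ell)/(\ell_0-f(q))$. Finally, $R(z,\ell)=z$ for $\ell\ge f(z)$.
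\end{proof}

\begin{lemma}\label{lm:value}
Let $w>0$ and $g\ge0$ be continuous on $\XR$, and let
\begin{equation}\label{eq:U}
U(x)=\inf_\gamma\Big\{\int_0^Tw(\gamma(t))\,dt+g(\gamma(T))\Big\},
\end{equation}
where $\gamma$ ranges over descending curves from $x$ of any duration $T$. The infimum is attained, $U$ is continuous, and $U$ strictly decreases along each minimizing curve. Moreover, the set of points joined to $\XS$ by a descending curve with $\int w<1$ is open.
\end{lemma}
\begin{proof}
We have $U\le g$, and curves with bounded objective have bounded duration. The Arzel\`a--Ascoli theorem gives attainment and lower semicontinuity. Let $\gamma$ be a descending curve from $x_0$. The segment $[x,x_0]$ followed by $\gamma$ has rise tending to $0$ as $x\to x_0$. Lemma~\ref{lm:flat} turns it into a descending curve from $x$ whose integral and endpoint converge to those of $\gamma$, and which ends in $\XS$ if $\gamma$ does. This proves upper semicontinuity and openness. Tails of a minimizing curve are minimizing, which gives the strict decrease.
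\end{proof}

Under (S), the set $\X$ may contain no useful paths. Its neighborhoods do.

\begin{lemma}\label{lm:chain}
Let (S) hold. For each $\delta>0$ there is $T_\delta$ such that every $y\in\X$ is joined to $\XS$ by a descending curve in $\{d\le\delta\}$ of duration at most $T_\delta$. Under Assumption~\ref{as:def} we may take $T_\delta=L_0$.
\end{lemma}
\begin{proof}
The last claim is Lemma~\ref{lm:tame}(b). In general, fix $\rho>0$. A \emph{chain} is a finite sequence in $\X$ with steps of length at most $\rho$. Call a point reachable if a chain of non-increasing cost leads to it from $y$. Let $z$ minimize $f$ over the closure of the reachable set. It is within $\rho$ of a reachable point of no smaller cost, so it is reachable. If $f(z)>f^*$, the connected set $\X_{f(z)}$ contains a chain from $z$ to $x^*$. The first point of that chain with cost below $f(z)$ is reachable, a contradiction. So $z\in\XS$.

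Take a chain of non-increasing cost from $y$ to $\XS$ with the fewest points. Non-consecutive points are more than $\rho$ apart, so their number is bounded in terms of $\rho$ and $\X$. The polygon through the chain lies in $\{d\le\rho\}$. On each edge, $f$ is at most its value at the initial vertex. Hence the rise is at most $\omega(\rho)$, where $\omega$ is the modulus of continuity of $f$. Apply Lemma~\ref{lm:flat}, with $\rho$ so small that $\rho+\sigma(\omega(\rho))\le\delta$.
\end{proof}

\begin{definition}
A \emph{ramp} is a descending path that meets $\X$ only at its final time and ends with a nondegenerate line segment.
\end{definition}

\begin{lemma}\label{lm:ramp}
Let the relaxation be exact, let $O\supseteq\XS$ be open, and let $\gamma$ be a descending curve in $O$ from $p\notin\X$ to $\XS$. For each $\epsilon>0$ there is a ramp in $O$ from $p$ that consists of a path uniformly within $\epsilon$ of an initial part of $\gamma$, followed by one segment.
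\end{lemma}
\begin{proof}
Choose $c\in(f^*,f(p))$ with $\XR_c\subseteq O$, and stop $\gamma$ at the first time $T$ when its cost is $c$. Choose an interior point $q$ and $\ell_0$ with $f(q)<\ell_0<c$. For small $e>0$ put
\[
\ell(t)=f(\gamma(t))-et,\qquad \beta(t)=R(\gamma(t),\ell(t)).
\]
Then $\beta(0)=p$ and $f\circ\beta=\ell$. By Lemma~\ref{lm:rad}, $\|\beta-\gamma\|\le C_0eT$, so $\beta$ lies in $O$ and within $\epsilon$ of $\gamma$ if $e$ is small. The same lemma shows that $\beta$ is $\kappa$-steep with $1/\kappa=C_0(1+1/e)$.

If $\beta$ misses $\X$, continue from $\beta(T)$ straight toward $x^*$ until $\X$ is met. This segment lies in $\XR_c$.

Otherwise let $y=\beta(t_0)$ be the first point in $\X$. Since $t_0>0$, the point $y$ is interior to $\XR$, and $f$ is Lipschitz near $y$. Take $t_j\uparrow t_0$ such that the unit vectors $u_j$ from $y$ toward $\beta(t_j)$ converge to some $u$. Steepness and the Lipschitz property give $f'(y;u)\ge\kappa$ for the directional derivative. As $f'(y;\cdot)$ is continuous, $f'(y;u_j)>0$ for large $j$. By convexity the segment from $\beta(t_j)$ to $y$ is then descending, and it lies in $O$ for large $j$. Follow $\beta$ up to $t_j$, and then this segment until $\X$ is met.
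\end{proof}

\subsection{Construction for Theorem~\ref{thm:nec1}}
Assume (S). The difficulty is that a path along which $V$ tends to zero may wander near $\X$ without converging. We therefore build $V$ in layers. After each layer we fix finitely many ramps, and all later layers must respect them.

\begin{lemma}\label{lm:layer}
For every finite set $\ramps$ of ramps and every $\epsilon>0$, there is a continuous $U:\XR\to[0,\infty)$ with these properties.
\begin{enumerate}[label=(\roman*)]
\item $\X\subseteq\{U<1\}$ and $\{U\le4\}\subseteq\{d<\epsilon\}$.
\item Each $x$ with $U(x)\le4$ is joined to $\XS$ by a descending curve $\gamma_x$ along which $U$ strictly decreases up to some time, possibly $0$, and is below $1$ from that time on. The durations are bounded in $x$. Under Assumption~\ref{as:def} they are at most $20(D+L_0)$.
\item The function $\varphi=\min\{1,(U-3)_+\}$ is non-increasing along every ramp in $\ramps$.
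\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Marking the ramps.} Let ramp $i$ end at $y_i$. We mark points $u_i,v_i,a_i,b_i$, in this order, on its final segment. Choose the $u_i$ with a common value $s_0=\|u_i-y_i\|$ so small that any two of the segments $[u_i,y_i)$ are equal or disjoint. Take $0<s<\min\{s_0,\epsilon/2\}$ such that $d>s$ on each ramp up to $u_i$. Let $\|b_i-y_i\|=s$, and put
\[
Y=\X\cup\textstyle\bigcup_i[b_i,y_i],\qquad d_Y=\dist(\cdot,Y).
\]
Ramp $i$ misses $Y$ before $b_i$, and $Y$ coincides with $[b_i,y_i]$ near $b_i$. So there is $v_i\in[u_i,b_i)$ with $d_Y(x)=\|x-b_i\|$ on $[v_i,b_i]$. There is also $0<r<\min\{D,\epsilon/2\}$ such that $d_Y\ge r$ on each ramp up to $v_i$. (If $\ramps$ is empty, then $Y=\X$ and any such $r$ will do.) Set
\[
M=\frac8r,\qquad\delta=\frac r{32},\qquad\eta=\frac1{4(D+T_\delta)},
\]
and let $a_i\in[v_i,b_i]$ satisfy $\|a_i-b_i\|=2\delta$.

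\emph{Defining $U$.} Choose a continuous $w:\XR\to[\eta,M]$ equal to $\eta$ on $\{d_Y\le\delta\}$ and to $M$ on $\{d_Y\ge2\delta\}$. Let $O$ be the set of points joined to $\XS$ by a descending curve with $\int w<1$. It is open by Lemma~\ref{lm:value}, and every such curve lies in $O$. By Lemma~\ref{lm:chain} it contains $\X$. It contains each $[a_i,y_i]$ too, since going down to $y_i$ and continuing by Lemma~\ref{lm:chain} gives
\[
\textstyle\int w\le2\delta M+\eta(D+T_\delta)=3/4 .
\]
Let $Z\subseteq O$ consist of $\XS$ and the points $a_i$. Put $g=\Lambda\dist(\cdot,Z)$, with $\Lambda\ge M$ so large that $\{g\le4\}\subseteq O$. Define $U$ by \eqref{eq:U}. Then $U<1$ on $O$.

\emph{Property (i).} The function $G=M(d_Y-2\delta)_+$ is $M$-Lipschitz and vanishes on $Z$, so $G\le g$. Since $w=M$ wherever $G>0$, we have $|(G\circ\gamma)'|\le w\circ\gamma$ almost everywhere along any curve. Hence $U\ge G$. In particular $U>4$ where $d_Y\ge r$, and (i) follows from $d\le d_Y+\epsilon/2$.

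\emph{Property (ii).} Follow a minimizing curve from $x$. Its duration is at most $4/\eta$, and it ends in $\{g\le4\}\subseteq O$. Continue to $\XS$ along a curve with $\int w<1$. The total duration is at most $5/\eta=20(D+T_\delta)$.

\emph{Property (iii).} On ramp $i$ we have $\varphi=1$ up to $v_i$, and $\varphi=0$ from $a_i$ on. For $x\in[v_i,a_i]$, following the ramp and stopping at $a_i$ gives $U(x)\le M\|x-a_i\|=G(x)$. So $U(x)=M\|x-a_i\|$ there, and this decreases along the ramp.
\end{proof}

Start with $U_0\equiv0$ and $\ramps_0=\emptyset$, and let $\gamma^0_x$ be the segment from $x$ to $x^*$. At stage $k\ge1$, choose $\epsilon_k\in(0,2^{-k}]$ with $\{d<\epsilon_k\}\subseteq\{U_{k-1}<1\}$. Lemma~\ref{lm:layer}, applied to $\ramps_{k-1}$ and $\epsilon_k$, gives $U_k$, $\varphi_k$ and curves $\gamma^k_x$.

We now add ramps. Let $U_k(z)=2$, so that $f(z)>f^*$. Take a convex open neighborhood $W\subseteq\{1<U_k<3\}$ of $z$ and an interior point $q$ of $\XR$ with $f(q)<f(z)$. For small $\lambda>0$, the point $p=(1-\lambda)z+\lambda q$ lies in $W$ and $f(p)>f(q)$. For $x\in W$ close to $z$, the point $q_x=(p-(1-\lambda)x)/\lambda$ is close to $q$, so $q_x\in\XR$ and $f(q_x)<f(p)$. As $p$ lies between $x$ and $q_x$, convexity makes $f$ strictly decreasing from $x$ to $p$.

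By compactness there is thus a finite set $P_k\subseteq\{1<U_k<3\}$ such that each point of $\{U_k=2\}$ is joined to $P_k$ by a nondegenerate segment in $\{1<U_k<3\}$ of strictly decreasing cost. For each $p\in P_k$, apply Lemma~\ref{lm:ramp} to $\gamma^k_p$, with $O=\{U_k<3\}$ and accuracy $2^{-k}$. Add these ramps to $\ramps_{k-1}$ to obtain $\ramps_k$.

Each $\varphi_k$ vanishes near $\X$. So we can choose $\alpha_k>0$ with $\alpha_k\varphi_k\le2^{-k}d^2$, and we define
\begin{equation}\label{eq:V}
V=\sum_{k\ge1}\alpha_k\varphi_k\le d^2 .
\end{equation}
For $x\notin\X$, let $k=k(x)\ge1$ be the least index with $U_k(x)>4$. It exists by (i). The path $h_x$ has four legs.
\begin{enumerate}
\item Follow $\gamma^{k-1}_x$ until $U_k$ first equals $4$, at a point $z$.
\item Follow $\gamma^k_z$ until $U_k=2$.
\item Take the segment to a point $p\in P_k$.
\item Follow the ramp added for $p$.
\end{enumerate}

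\subsection{Verification for Theorem~\ref{thm:nec1}}
The choice of the $\epsilon_k$ gives, for $i<j$,
\begin{equation}\label{eq:nest}
\{U_j\le4\}\subseteq\{U_i<1\}.
\end{equation}

\subsubsection{The function $V$ is Lyapunov-like}
The series \eqref{eq:V} converges uniformly and vanishes on $\X$. For $x\notin\X$ we have $\varphi_{k(x)}(x)=1$.

\subsubsection{Condition (C1)}
All legs are descending, the third strictly lowers the cost, and the fourth ends in $\X$. We check, using \eqref{eq:nest}, that every $\varphi_j$ is non-increasing. On the first leg $U_{k-1}\le4\le U_k$. So only $\varphi_{k-1}$ can vary (nothing varies if $k=1$), and it is non-increasing by (ii). On the next two legs $1<U_k\le4$, so only $\varphi_k$ can vary. It is non-increasing on the second leg and zero on the third. On the last leg $U_k<3$, so $\varphi_j=0$ for $j\le k$. For $j>k$ this leg belongs to $\ramps_{j-1}$, and (iii) applies.

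\subsubsection{Equicontinuity}
Split the ramp into its two parts from Lemma~\ref{lm:ramp}, and rescale each of the five pieces of $h_x$ linearly to a fifth of $[0,1]$. On a compact subset of $\XR\setminus\X$ the index $k(x)$ is bounded. Each piece is then a curve of bounded duration, a segment, or one of finitely many paths. This gives equicontinuity there.

Under Assumption~\ref{as:def} the durations are bounded independently of $k$, so only the first parts of the ramps need attention. Given $\epsilon>0$, all but finitely many of them are uniformly within $\epsilon/3$ of paths with a common Lipschitz constant. They are therefore equicontinuous, and (C2) holds.

\subsubsection{Conditions (L) and (P)}
Let $x\notin\X$ and $k=k(x)$. By \eqref{eq:nest}, all terms of \eqref{eq:V} except possibly the one with index $k-1$ are constant on a common neighborhood of $x$. If $U_{k-1}(x)<3$, then $V$ is constant near $x$, and we move slightly toward $x^*$. Otherwise we first move slightly along $\gamma_x^{k-1}$, which strictly lowers $U_{k-1}$. We then move toward $x^*$ by so little that $U_{k-1}$ stays below $U_{k-1}(x)$. In both cases $f$ strictly decreases and $V$ does not increase. This proves (L).

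By (L), no infeasible point is a local minimizer of $f+\mu V$. For $x\in\X\setminus\XS$, \eqref{eq:seg} and \eqref{eq:V} bound $f+\mu V$ at $(1-t)x+tx^*$ by
\[
f(x)-t(f(x)-f^*)+\mu t^2D^2,
\]
which is below $f(x)$ for small $t>0$. This proves (P), and Theorem~\ref{thm:nec1} follows.

\subsection{Construction for Theorem~\ref{thm:nec2}}
Here we use a length that penalizes small slopes, but so mildly that points near $\X$ still have short routes to $\X$. We first need a steep way to join a curve.

\begin{lemma}\label{lm:join}
For each $x_0\in\XR\setminus\XS$ there are $C\ge1$ and $\tau_0>0$ with the following property. Let $\gamma$ be a descending curve from $x_0$ of duration $\tau\in(0,\tau_0]$, and let $\kappa\in(0,1]$ satisfy $f(x_0)-f(\gamma(\tau))>\kappa\tau$. Then every $x$ close enough to $x_0$ is joined to a point of $\gamma$ by a $(\kappa/C)$-steep path of length at most $C\tau$.
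\end{lemma}
\begin{proof}
Choose an interior point $q$ and numbers $\ell_0,\tau_0$ with $f(q)<\ell_0<f(x_0)-\tau_0$. Put $C=3C_0$. Let $\beta$ be the unit-speed segment from $x$ to $x_0$ followed by $\gamma$. Let $m$ be the minimum of $f$ on that segment, and put $\ell(t)=m-\kappa t$. Then $\ell\le f\circ\beta$ on the segment. For $x$ near $x_0$, the final value of $\ell$ exceeds both $\ell_0$ and $f(\gamma(\tau))$. So there is a first time $t_1\ge\|x-x_0\|$ with $\ell(t_1)=f(\beta(t_1))$.

Follow $R(x,l)$ as $l$ falls from $f(x)$ to $m$, and then $R(\beta(t),\ell(t))$ for $0\le t\le t_1$. This path ends at $\beta(t_1)$, which is on $\gamma$. By Lemma~\ref{lm:rad}, the first part is $(1/C_0)$-steep, and its length tends to $0$ as $x\to x_0$. The second part has speed at most $2C_0$, and its cost falls at rate $\kappa$.
\end{proof}

Assume the hypotheses of Theorem~\ref{thm:nec2}, and let $y\in\X\setminus\XS$ and $\rho>0$. For some $\kappa>0$, all points near $y$ are joined to $\X$ by $\kappa$-steep paths shorter than $\rho$. Indeed, $y$ is not a local optimum. For affine $f$, use segments to a fixed cheaper feasible point within $\rho/2$ of $y$. Under Assumption~\ref{as:def}, apply Lemma~\ref{lm:join} to a short initial part of the curve in Lemma~\ref{lm:tame}(a).

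By compactness we can choose $\kappa_j\in(0,1]$ for $j\ge1$, with $\kappa_{j+1}\le\kappa_j/2$, such that:
\begin{enumerate}[label=(K\arabic*),leftmargin=2.7em]
\item all points in a neighborhood of $\X\cap\{d^*\ge2^{-j}\}$ are joined to $\X$ by $\kappa_j$-steep paths shorter than $2^{-j}$;
\item $f(x)-f^*\ge\kappa_jd^*(x)$ whenever $d^*(x)\ge2^{-j}$.
\end{enumerate}
For $x,y\in\XR$ define
\[
N(x,y)=\|x-y\|+\sum_{j\ge1}\Big(\|x-y\|-\frac{f(x)-f(y)}{\kappa_j}\Big)_+ .
\]
This function takes values in $[0,\infty]$, is lower semicontinuous, and satisfies the triangle inequality term by term. For a path $h$, let $J(h)$ be the supremum of $\sum_iN(h(t_{i-1}),h(t_i))$ over all partitions of its domain. Then $J$ is additive under concatenation, invariant under reparameterization, and lower semicontinuous under uniform convergence. In particular, $J(h)$ is the limit of $J$ over subpaths that exhaust $h$. Also $J(h)\ge\len(h)$, and
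\begin{equation}\label{eq:steep}
J(h)\le j\len(h)\quad\text{if $h$ is $\kappa_j$-steep.}
\end{equation}
We define
\begin{equation}\label{eq:V2}
V(x)=\inf\{J(h):h\text{ is a path from $x$ to }\X\}.
\end{equation}

Consider the segment from $x$ to its nearest point in $\XS\subseteq\X$. By (K2) and convexity, its part in $\{d^*\ge2^{-j}\}$ is $\kappa_j$-steep. Summing \eqref{eq:steep} over dyadic pieces gives $V\le D+2$, and
\begin{equation}\label{eq:near}
V(x)\le\sum_{j>i}j2^{-j}\quad\text{if }d^*(x)\le2^{-i}.
\end{equation}
Nearly optimal paths thus have bounded length. Parameterizing them at constant speed and applying the Arzel\`a--Ascoli theorem, we see that \eqref{eq:V2} is attained and that $V$ is lower semicontinuous. Let $h_x$ be a minimizer with constant speed on $[0,1]$.

If $f$ is affine, the segment from $x$ to $y=h_x(1)$ has $J=N(x,y)\le J(h_x)$. In that case we take $h_x$ to be this segment.

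\subsection{Verification for Theorem~\ref{thm:nec2}}
\subsubsection{The paths}
They are $(D+2)$-Lipschitz, so (C2) holds. Tails of minimizers are minimizers, so $V(h_x(t))=J(h_x|_{[t,1]})$ is non-increasing. Put $\theta(0)=0$ and, for $r>0$,
\[
\theta(r)=r\kappa_{j(r)}/2,\qquad j(r)=\lfloor2(D+2)/r\rfloor+1 .
\]
This function is non-decreasing and positive for $r>0$. Suppose \eqref{eq:theta} fails for two points of $h_x$ at distance $r>0$. Then the first $j(r)$ terms of the series in $N$ are each at least $r/2$. So $J(h_x)>D+2$, a contradiction. Hence \eqref{eq:theta} holds. In particular $h_x$ is descending, and $f(h_x(1))<f(x)$ for $x\notin\X$.

\subsubsection{The function $V$ is Lyapunov-like}
We have $V\ge d$, and $V=0$ on $\X$. Only upper semicontinuity remains. On $\XS$ it follows from \eqref{eq:near}. If $y\in\X\setminus\XS$, then for every large $j$, (K1) and \eqref{eq:steep} give $V\le j2^{-j}$ near $y$.

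Let $x_0\notin\X$, and let $\gamma$ be $h_{x_0}$ parameterized by arc length. For small $\tau>0$ put $\Delta=f(x_0)-f(\gamma(\tau))$. Taking fine partitions gives
\[
J(\gamma|_{[0,\tau]})\ge\sum_{i\ge1}(\tau-\Delta/\kappa_i)_+ .
\]
Thus $\Delta>0$. Let $j=j_\tau$ be the least index with $\Delta>\kappa_j\tau/2$. The right side is at least $(j-1)\tau/2$. The left side tends to $0$ with $\tau$, because $J(\gamma)$ is finite and is the limit of $J$ over the tails of $\gamma$. Hence $j_\tau\tau\to0$.

Apply Lemma~\ref{lm:join} to $\gamma|_{[0,\tau]}$ with $\kappa=\kappa_j/2$, and fix $i_0$ with $2^{i_0}\ge2C$. Every $x$ near $x_0$ is joined to $\gamma$ by a $\kappa_{j+i_0}$-steep path of length at most $C\tau$. Continuing along $\gamma$ and using \eqref{eq:steep}, we get
\[
\limsup_{x\to x_0}V(x)\le V(x_0)+(j_\tau+i_0)C\tau .
\]
Letting $\tau\to0$ completes the proof of Theorem~\ref{thm:nec2}.

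\section{Other Properties}
The following examples show that the qualifications in Corollary~\ref{co:main} are needed. Let $\xi(t)=(1/t,\cos\pi t)$ for $t\ge1$, and let $S\subset\Real^2$ be the closure of its image. In each example $\XR$ is the convex hull of $\X$.

\subsection{Equicontinuity Can Fail}
\begin{theorem}\label{thm:ex}
There is a problem in $\Real^3$ with a convex quadratic cost, an exact relaxation and no spurious local optimum, for which both (C) and (C$''$) fail.
\end{theorem}
\begin{proof}
For $(u,z)\in\Real^2\times\Real$ let $f(u,z)=\|u\|^2-z$. Let $\X$ be the union of $\{\xi(1)\}\times[3,10]$ and the closure of the arc
\[
\{(\xi(t),\|\xi(t)\|^2+t^{-6}):t\ge1\}.
\]
The cost is $-t^{-6}$ on the arc and $0$ on its limit set. At $a=(1,-1,10)$ we have $\nabla f(a)=(2,-2,-1)$, and $\langle\nabla f(a),y-a\rangle>0$ for all $y\in\X\setminus\{a\}$. So $\XS=\{a\}$. Every other feasible point is a limit of cheaper feasible points.

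If $(u,z)=\sum_i\lambda_i(u_i,z_i)$ is a convex combination of feasible points, then $u_i\in S$ and $z_i\ge\|u_i\|^2$. Therefore
\begin{equation}\label{eq:var}
-f(u,z)\ge\sum_i\lambda_i\|u_i-u\|^2\ge\dist(u,S)^2 .
\end{equation}

Take any $V$ and paths satisfying (C1). The points $x_m=(0,0,1/m)$ lie in $\XR\setminus\X$, have negative cost, and converge to $0\in\X$. Hence the planar part of $h_{x_m}$ runs from $0$ to some $\xi(t_m)$. Let $e_m$ be its greatest distance from $S$. Since $V(x_m)\to0$, we have $e_m\to0$. If $t_m>1$, the cost along the path is at least $-t_m^{-6}$, so \eqref{eq:var} gives $e_m\le t_m^{-3}$. In all cases
\[
e_mt_m^2\le\max\{e_m,e_m^{1/3}\}\to0 .
\]

Fix an integer $K$. For large $m$, every integer $j\in[t_m,t_m+K]$ satisfies $e_m\le1/(8j^2)$. When the first coordinate of the path first equals $1/j$, its planar part is within $e_m$ of some $\xi(t)$, and then $|t-j|\le1/7$. At that time the second coordinate has sign $(-1)^j$ and modulus at least $\cos(\pi/7)-1/8>1/2$. So the path makes at least $K-1$ successive moves of size at least $1$. As $K$ is arbitrary, (C2) fails. So does \eqref{eq:theta}, under which each move would lower the bounded cost by $\theta(1)$.
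\end{proof}

\subsection{Genuine Local Optima Without Regularity}
Let $\X=(S\times\{0\})\cup(\{\xi(1)\}\times[-1,0])$ and $f(u,z)=z$. Then (S) holds, and hence so does (C1). The path component of the origin in $S$ is $\{0\}\times[-1,1]$, and all of its points are local optima. The origin is therefore a genuine local optimum. So the second claim of Theorem~\ref{thm:suff1} fails without Assumption~\ref{as:def}.

\subsection{The Linear Rate Is Not Necessary}
Let $\X$ be the unit circle, $f(x)=x_2$ and $y=(0,1)$. The relaxation is exact and there is no spurious local optimum, so (C$''$) holds. Suppose (C$'$) held, with $\kappa\le1$. The path from $(0,1-\delta)$ would lie in the cone $\{x:1-x_2\ge\kappa\|x-y\|\}$. On the circle $1-x_2=\|x-y\|^2/2$, so the cone has no feasible point with $0<\|x-y\|<2\kappa$. For $\delta<\kappa$ the path must then pass a point at distance $\kappa$ from $y$. As $\delta\to0$, the value of $V$ at these points tends to $0$. They accumulate at a feasible point of the cone at distance $\kappa$ from $y$, a contradiction.

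\section{Applications}
Consider OPF on any network, radial or meshed, written in the matrix of voltage products \cite{Low}. Here $\X$ is the set of positive semidefinite matrices of rank at most one that satisfy finitely many linear constraints, including bounds on the diagonal. The relaxation drops the rank constraint. Low rank semidefinite programs with a compact relaxation have the same structure. For such problems with a linear cost, a one-parameter family of functions already contains a certificate.

For an integer $q\ge1$, let
\[
N_q(x,y)=\Big(\frac{\|x-y\|^{q+1}}{f(x)-f(y)}\Big)^{1/q}\quad\text{if }f(y)<f(x).
\]
Let $N_q(x,x)=0$, and let $N_q=\infty$ in all other cases. This function is lower semicontinuous. Put $V_q(x)=\min_{y\in\X}N_q(x,y)$.

\begin{corollary}\label{co:app}
Let $\X$ and $\XR$ be semialgebraic and let $f$ be affine. The relaxation is exact with no spurious local optimum if and only if some $V_q$ is finite and continuous on $\XR$. In that case (C$''$) holds with $V_q$, line segments, and $\theta(r)=\kappa r^{q+1}$ for some $\kappa>0$.
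\end{corollary}
\begin{proof}
As a function of $x-y$, $N_q$ is the perspective of $\|\cdot\|^{1+1/q}$ composed with a linear map. So it is positively homogeneous and satisfies the triangle inequality. Let $V_q$ be finite and continuous, and let $h_x$ be the segment from $x$ to a minimizing $y$. The two properties give $V_q(h_x(t))=(1-t)V_q(x)$ and $N_q(h_x(s),h_x(t))\le\max V_q$ for $s<t$. This is (C$''$) with $\kappa=(\max V_q)^{-q}$, and Theorem~\ref{thm:suff2} applies.

Conversely, assume exactness and no spurious local optimum. For $\rho>0$, let $G(\rho)$ be the smallest of $1$,
\[
\inf_{\substack{x\in\XR\\ d^*(x)\ge\rho}}\!(f(x)-f^*)\quad\text{and}\quad
\inf_{\substack{y\in\X\\ d^*(y)\ge\rho}}\ \max_{\substack{y'\in\X\\ \|y'-y\|\le\rho}}\!(f(y)-f(y')).
\]
The function $G$ is semialgebraic, and it is positive by compactness. Hence $G(\rho)\ge\rho^q$ for some $q$ and all small $\rho$. It follows that $V_q\le(d^*)^{1/q}$ near $\XS$. It also follows that $\limsup_{x\to y}V_q(x)\le\rho^{1/q}$ for $y\in\X\setminus\XS$ and all small $\rho$. So $V_q$ is continuous at each point of $\X$. It is finite by exactness and lower semicontinuous by compactness. At $x\notin\X$ it is upper semicontinuous, because $N_q(\cdot,y)$ is continuous at $x$ for a minimizing $y$.
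\end{proof}

Evaluating $V_q$ is itself a non-convex problem. Corollary~\ref{co:app} thus fixes the form of a certificate for meshed networks, but it does not give the a priori test that \cite{ZL} obtains for radial ones.

\section{Conclusion and Discussion}
\begin{table}[htp]
\caption{Each condition is equivalent to exactness together with the listed property}
\label{tb}
\centering
\begin{tabular}{|c|c|c|}
\hline
Condition & Property & Setting\\
\hline
(C1), (L) or (P) & Connected sublevel sets & General\\
\hline
(C) or (C1) & No genuine local optima & Definable\\
\hline
(C$''$) & No spurious local optima & Definable\\
\hline
(C$''$), epigraph form & No spurious local optima & General\\
\hline
\end{tabular}
\end{table}

Table~\ref{tb} lists the equivalences. A Lyapunov-like function with monotone paths certifies exactness and connected sublevel sets, and it exists whenever these hold. For definable problems, genuine local optima can therefore be excluded by the pointwise condition (L), with no paths and no uniform estimates. A uniform modulus of cost decrease is exactly what must be added to exclude pseudo local optima. Our proofs establish existence only. It remains open when the certificates can be computed efficiently.

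\end{document}
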